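# HOW MANY GRADIENTS CAN A SOFTMAX MEMORY CARRY? SHARP BOUNDS AND EXTREMAL MEMORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With generic keys, fixed-memory softmax attention is a gradient only if its values are tied to its keys up to scale and translation. We ask how much of this rigidity can be lost when the keys are arbitrary. Suppose that $n$ distinct keys, each possibly repeated, affinely span $\mathbb R^d$, $d\ge2$, and that their conservative attention maps form a space of dimension $d+m$. We prove the lower bound $n\ge M_d(m+1)-d$, where $M_d$ is Macaulay's shadow function. Consequently the largest $m$ at $n=\binom{\ell+d}{d}$ is exactly $\binom{\ell+d-1}{d}$, for every $\ell\ge1$. For fixed $\ell$ and $d^\ell\ll n\ll d^{\ell+1}$, it is asymptotic to $\ell n/d$. The matching examples use repeated keys. For $n<(d+2)^2/4$, the largest $m$ is exactly $\lfloor n/d\rfloor$, attained without repetition, and all conservative values are tied modulo one subspace of dimension less than $d/2$. An untied part of rank $\rho\le d/2$ requires $(\rho+1)(d-\rho+1)$ keys, and this many suffice. Requiring a convex potential changes none of the dimensions.

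## 1 INTRODUCTION

Softmax attention averages values with weights determined by a query and a set of keys (Vaswani et al., 2017). If the values equal the keys, the map is the gradient of a convex function, and its iteration decreases the modern Hopfield energy (Ramsauer et al., 2021). Tying gives up almost all value parameters. It is natural to ask how many of them a well-chosen memory can recover while keeping a potential.

Smart et al. (2025) wrote the Jacobian symmetry condition for untied attention. Anonymous (2026) reduced it to finitely many linear equations indexed by sums of two keys, and solved these equations in two cases. The solution space has dimension $d+1$ for generic keys, and dimension $2d$ for the binary cube and its invertible affine images. That work also showed that the extra solutions at a special memory cause ill-conditioning nearby. It gives no bound on their number for other memories.

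The closest algebraic work concerns closed rational one-forms with a given denominator, which Ruppert (1986) and Gao (2003) used to study polynomial factorization. Busé and Chèze (2011, Proposition 3) computed the dimension of this space for bivariate polynomials with numerators of bounded total degree. Their formula shows that repeated factors enlarge the space, and our constructions in Section 4 use that mechanism. Degree formulas do not bound the attention problem, because the exponents are arbitrary real vectors and only their number is given. A geometric precedent is the theorem of Kallay that a Minkowski-decomposable $d$-polytope has at least $2d$ vertices (see Przesławski and Yost, 2016, Theorem 9).

We prove a lower bound on the number of keys that assumes only that they affinely span the query space. Each independent conservative map forces a pattern of keys to be present, and the theorem of Macaulay (1927) limits how much these patterns can overlap. Multinomial memories, which repeat keys, attain the bound in every dimension.

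For fewer than $(d+2)^2/4$ distinct keys we then find the exact maximum at every size, together with a structure theorem. For example, with $1024$ different keys spanning $\mathbb R^{64}$, the conservative values occupy at most $80$ of the $65{,}536$ value dimensions. A prism attains $80$, and generic keys give $65$.

## 2 SETUP AND THE CONSERVATIVE SPACE

A *memory* is a set $\mathcal K\subset\mathbb R^d$ of $n$ keys with weights $w_k>0$. It is *spanning* if its affine hull is $\mathbb R^d$. Values $u=(u_k)_{k\in\mathcal K}$ in $\mathbb R^d$ define

$$Z(q)=\sum_k w_ke^{k^\top q},\qquad G(q)=\sum_k w_ku_ke^{k^\top q},\qquad F=G/Z. \tag{1}$$

The inverse temperature has been absorbed by rescaling $q$. Values are *conservative* if $F$ is a gradient, or equivalently if $DF$ is everywhere symmetric. They form a vector space $\mathcal C$ containing the constants. Put

$$m=m(\mathcal K)=\dim\mathcal C-d .$$

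For $n\ge d+1$, let $m_*(n,d)$ be the maximum of $m$ over spanning memories with at most $n$ keys.

Integer weights describe the map $U^\top\operatorname{softmax}(\beta Kq)$ of Anonymous (2026): $w_k$ counts the rows of $K$ equal to $k$, and $u_k$ is the mean of their values. The linear system in that paper therefore has rank $d(n-1)-m$. Real weights also cover fixed logit biases. Our inequalities allow all positive weights, and our examples have integer weights.

Translating the keys does not change $F$. Write $\mu=\nabla\log Z$ for the tied map and $\Sigma=D\mu$ for the key covariance, which is positive definite for a spanning memory. We repeatedly use the linear independence of distinct exponentials.

**Lemma 1 (Reduction to the affine hull).** *Let $L$ be the span of the key differences and let $u\in\mathcal C$. Then the range of $DF(q)$ and all differences $u_k-u_l$ lie in $L$. Hence $m$ is unchanged when the memory is regarded as a spanning memory in $L$.*

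*Proof.* For $x\perp L$ we have $DF\,x=0$, so $x^\top DF=0$ by symmetry. Thus $x^\top F$ is constant, and $x^\top u_k$ does not depend on $k$. Up to a constant, $F$ is then an $L$-valued function of the $L$-component of $q$. Such a map is a gradient on $\mathbb R^d$ exactly when it is one on $L$. □

For $x,y\in\mathbb R^d$, put $Z_x=x^\top\nabla Z$ and $G_x=x^\top G$. By the quotient rule, symmetry of $DF$ is equivalent to

$$Z_xG_y-Z_yG_x=Z\,R_{xy}\quad\text{for all }x,y, \tag{2}$$

where

$$R_{xy}(q)=\sum_k w_k\big[(x^\top k)(y^\top u_k)-(y^\top k)(x^\top u_k)\big]e^{k^\top q}.$$

This rearranges the pair-sum criterion of Anonymous (2026). Both of our main arguments use the fact that *every exponent of $R_{xy}$ is a key*.

## 3 A LOWER BOUND ON THE NUMBER OF KEYS

Let $\Delta_d=\{0,e_1,\dots,e_d\}$. Macaulay's shadow function is

$$M_d(p)=\min\{|S+\Delta_d| : S\subset\mathbb Z^d,\ |S|=p\}.$$

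Allowing $S\subset\mathbb R^d$ gives the same minimum, since the classes of $S$ modulo $\mathbb Z^d$ can be translated to widely separated positions in $\mathbb Z^d$.

**Theorem 2 (Macaulay bound).** *Every spanning memory with $n$ keys in $\mathbb R^d$, $d\ge1$, satisfies*

$$n\ \ge\ M_d(m+1)-d. \tag{3}$$

We need the following numerical properties. Appendix A derives them from Macaulay's theorem.

**Lemma 3 (Shadow estimates).** *Let $\ell\ge1$ be an integer.*

1. *$M_d$ is strictly increasing, and $M_d\big(\binom{\ell+d-1}{d}+1\big)=\binom{\ell+d}{d}+d$. In particular $M_d(2)=2d+1$.*
2. *For $d\ge2$ and integers $a,b\ge0$, $\;M_d(a+b)\le M_{d-1}(a)+\max\{M_d(b),\,a+b\}$.*
3. *If $0\le j<d$ and $p\le\binom{\ell+d}{\ell}-\binom{\ell+d-j-1}{\ell}$, then $M_d(p)\ge(\ell+d-j)p/\ell$.*

### 3.1 LEADING KEYS FORCE NEIGHBORS

An *order* on $\mathbb R^d$ will mean lexicographic comparison by a list of linear functionals that separates points. Orders are total and invariant under translation. Hence the least exponent of a product of nonzero exponential sums is the sum of their least exponents.

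The *leading key* of $u\ne0$ is the least $k$ with $u_k\ne0$. Suppose that $0$ is the least key, and put $\mathcal V=\{u\in\mathcal C:u_0=0\}$, so that $\dim\mathcal V=m$. Define $a_i$ recursively as the least key outside $\operatorname{span}(a_1,\dots,a_{i-1})$.

**Lemma 4 (Forced neighbors).** *Let $s$ be the leading key of a nonzero $u\in\mathcal V$. Then $u_s$ is a multiple of $s$, and*

$$s\notin\operatorname{span}(a_1,\dots,a_i)\quad\Longrightarrow\quad s+a_i\in\mathcal K. \tag{4}$$

*Every subspace $\mathcal W\subseteq\mathcal V$ has exactly $\dim\mathcal W$ leading keys.*

*Proof.* The least exponent of $Z$ is $0$. So $R_{xy}$ and the left side of (2) either both vanish or have the same least exponent.

All exponents of $Z_x$ and $Z_y$ exceed $0$, so all exponents on the left of (2) exceed $s$. The coefficient of $R_{xy}$ at $s$ therefore vanishes for all $x,y$. Since $s\ne0$, this gives $u_s=cs$ with $c\ne0$.

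Under the hypothesis of (4), choose $x,y$ orthogonal to $a_1,\dots,a_{i-1}$ with

$$x^\top a_i=y^\top s=1,\qquad x^\top s=y^\top a_i=0 .$$

Every key below $a_i$ is orthogonal to $x$ and $y$. Thus $Z_x$ has least exponent $a_i$, and all exponents of $Z_y$ exceed $a_i$. Likewise $G_y$ has least exponent $s$, and all exponents of $G_x$ exceed $s$. The left side of (2) has least exponent $s+a_i$. This is an exponent of $R_{xy}$, so it is a key.

Finally, leading values at a given key lie on one line. Gaussian elimination therefore gives a basis of $\mathcal W$ with one element for each leading key. □

### 3.2 PROOF OF THE BOUND

We slice the memory parallel to a facet and apply Lemma 4 in two different orders. The first controls each slice, and the second compares slices. The final induction resembles the short proof of the Kruskal–Katona theorem by Frankl (1984).

*Proof of Theorem 2.* For $d=1$ all values are conservative, so $m=n-1$, and $M_1(n)=n+1$. Let $d\ge2$ and assume the theorem in dimension $d-1$.

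Choose a linear functional $h$ whose minimum on $\operatorname{conv}\mathcal K$ is attained on a facet. Take an order that compares $h$ first, and translate its least key to $0$. This key is a vertex of the facet. Let $\mathcal K_0,\dots,\mathcal K_N$ be the level sets of $h$ on $\mathcal K$, in increasing order. Put $n_j=|\mathcal K_j|$. Let $S_j$ be the set of leading keys of $\mathcal V$ in $\mathcal K_j$, and put $m_j=|S_j|$. Then $\sum_jm_j=m$.

**Within a slice.** The keys $a_1,\dots,a_{d-1}$ lie in $\mathcal K_0$ and form a basis of $\ker h$. For $j\ge1$, (4) gives $S_j+\{0,a_1,\dots,a_{d-1}\}\subseteq\mathcal K_j$. Hence

$$M_{d-1}(m_j)\le n_j\qquad(j\ge1). \tag{5}$$

Keeping only the terms of (2) whose exponents lie in $\ker h$ shows that conservative values restrict to conservative values on $\mathcal K_0$. The restrictions of elements of $\mathcal V$ vanish at $0$ and form a space of dimension $m_0$. Thus $m_0\le m(\mathcal K_0)$. Lemma 1 and the induction hypothesis give

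$$M_{d-1}(m_0+1)\le n_0+d-1. \tag{6}$$

**Between slices.** Some edge of $\operatorname{conv}\mathcal K$ at $0$ leaves the facet. Choose a linear functional $g\ge0$ on $\mathcal K$ that vanishes exactly on the keys of this edge. Take a second order that compares $g$ first and $h$ next. Its least key is again $0$. Its next key $a$ lies on the edge, so $h(a)>0$.

The elements of $\mathcal V$ vanishing on all levels below $j$ form a subspace of dimension $\sum_{i\ge j}m_i$. In the second order, this subspace has the same number of leading keys, all on levels at least $j$. Map them to keys on levels above $j$ as follows.

- If $s\notin\mathbb Ra$, send $s$ to $s+a$, which is a key by (4).
- If $s\in\mathbb Ra$ lies above level $j$, send $s$ to itself.

This map is injective. It is undefined only at a leading key in $\mathbb Ra\cap\mathcal K_j$. There is at most one such key, and there is none when $j=0$ because $0$ is not a leading key. Therefore

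$$\sum_{i\ge j}m_i\le1+\sum_{i>j}n_i\quad(j\ge1),\qquad m\le\sum_{i>0}n_i. \tag{7}$$

**Combining the estimates.** Set $p_0=m_0+1$ and $b_0=n_0+d-1$, and set $p_j=m_j$, $b_j=n_j$ for $j\ge1$. Write $p_{\ge j}$, $b_{>j}$, and so on for tail sums. For every $j\ge0$, (5)–(7) say that

$$M_{d-1}(p_j)\le b_j,\qquad p_{\ge j}\le1+b_{>j}.$$

We show by downward induction that $M_d(p_{\ge j})\le1+b_{\ge j}$. This is trivial for $j=N+1$. If it holds for $j+1$, Lemma 3(2) gives

$$M_d(p_{\ge j})\le M_{d-1}(p_j)+\max\{M_d(p_{>j}),\,p_{\ge j}\}\le b_j+1+b_{>j}.$$

At $j=0$ we obtain $M_d(m+1)\le n+d$. □

## 4 MEMORIES THAT ATTAIN THE BOUND

The next construction adapts the exact forms counted by Busé and Chèze (2011).

**Proposition 5 (Repeated factors).** *Suppose that a spanning memory has $Z=\prod_iY_i^{\ell_i}$, where the $Y_i$ are exponential sums with positive coefficients and the $\ell_i$ are positive integers. Then $m$ is at least the number of terms of $Z_-=\prod_iY_i^{\ell_i-1}$.*

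*Proof.* Let $f$ be any exponential sum whose exponents occur in $Z_-$, and put $\Phi=f/Z_-$. Then

$$Z\nabla\Phi=\Big(\prod_iY_i\Big)\nabla f-f\sum_i(\ell_i-1)\Big(\prod_{j\ne i}Y_j\Big)\nabla Y_i .$$

Each exponent on the right is an exponent of $Z_-$ plus one exponent of each $Y_i$. By positivity it is a key. Hence $\nabla\Phi$ has the form (1).

These potentials are bounded. If $Z_-$ has $p$ terms, they span $p-1$ dimensions modulo constants. The potentials $\alpha\log Z+b^\top q$ supply $d+1$ more. Indeed, such a function is convex or concave, so it is bounded only if it is constant, which forces $\alpha=0$ and $b=0$. Thus $\dim\mathcal C\ge d+p$. □

The *multinomial memory* of order $\ell$ has $Z=Y^\ell$, where $Y=1+\sum_{i=1}^de^{q_i}$. Its keys are the $\binom{\ell+d}{d}$ nonnegative integer vectors with coordinate sum at most $\ell$. Its weights are the multinomial coefficients.

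**Theorem 6 (Multinomial memories are extremal).** *Let $d\ge2$, $\ell\ge1$, and $n\ge\binom{\ell+d}{d}$. Then*

$$\binom{\ell+d-1}{d}\ \le\ m_*(n,d)\ \le\ n-\binom{\ell+d-1}{d-1}. \tag{8}$$

*At $n=\binom{\ell+d}{d}$ the two sides agree, and the multinomial memory gives equality in (3). For fixed $d$, $\;m_*(n,d)=n-\Theta(n^{1-1/d})$.*

*Proof.* Put $p=\binom{\ell+d-1}{d}$. The lower bound is Proposition 5 for $Z=Y^\ell$.

For the upper bound, consider a spanning memory with at most $n$ keys. The right side of (8) is at least $p$, so we may assume $m\ge p$. Theorem 2 and Lemma 3(1) give

$$n\ge M_d(p+1)+(m-p)-d=\binom{\ell+d}{d}+m-p=m+\binom{\ell+d-1}{d-1}.$$

The equality statements follow from Pascal's rule and Lemma 3(1). For the last claim take the largest admissible $\ell$. Then $\ell=\Theta(n^{1/d})$, and both sides of (8) are $n-\Theta(\ell^{d-1})$. □

When the dimension grows, the optimal ratio $m/n$ increases in steps.

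**Corollary 7 (Polynomially many keys).** *Fix an integer $\ell\ge1$. If $d\to\infty$, $n/d^\ell\to\infty$, and $n/d^{\ell+1}\to0$, then*

$$m_*(n,d)=(\ell+o(1))\,\frac nd .$$

*Proof.* Fix $0<\epsilon<1$ and put $j=\lfloor\epsilon d\rfloor$. The largest $p$ allowed in Lemma 3(3) is of order $d^\ell$. For this $p$ and large $d$, the lemma gives $M_d(p)>n+d$. Theorem 2 then forces $m+1<p$. Applying the lemma to $m+1$ yields

$$m+1\le\frac{\ell(n+d)}{(1-\epsilon)d}.$$

Since $n/d\to\infty$ and $\epsilon$ is arbitrary, the upper bound follows.

For the lower bound take $Z=Y^\ell\,(1+e^{(\ell+1)q_1})^t$ with $t+1=\lfloor n/\binom{\ell+d}{d}\rfloor\to\infty$. This memory has $(t+1)\binom{\ell+d}{d}\le n$ keys. Proposition 5 gives

$$m\ge t\binom{\ell+d-1}{d}=\frac{t\ell}{\ell+d}\binom{\ell+d}{d}\sim\frac{\ell n}{d}.\qquad\square$$

## 5 EXACT BOUNDS BELOW A QUADRATIC NUMBER OF KEYS

For smaller memories, generic rigidity survives up to a correction of low rank.

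**Theorem 8 (Rigidity modulo a subspace).** *Let $d\ge2$, and let a spanning memory have $n<(d+2)^2/4$ keys. There is a subspace $T$ of dimension $\tau<d/2$ such that every $u\in\mathcal C$ satisfies*

$$u_k-\alpha k-b\in T\qquad(k\in\mathcal K) \tag{9}$$

*for some $\alpha\in\mathbb R$ and $b\in\mathbb R^d$. Moreover,*

$$n\ge(\tau+1)(d-\tau+1)\qquad\text{and}\qquad n\ge dm. \tag{10}$$

### 5.1 QUADRICS THROUGH THE KEYS CONSTRAIN THE JACOBIAN

Let $\mathcal Q$ be the space of symmetric matrices $Q$ for which $k\mapsto k^\top Qk$ agrees on $\mathcal K$ with an affine function. For a spanning memory, functions on $\mathcal K$ modulo affine functions have dimension $n-d-1$. Thus, within the symmetric matrices,

$$\operatorname{codim}\mathcal Q\le n-d-1. \tag{11}$$

For $u\in\mathcal C$, put $J(q)=DF(q)\Sigma(q)^{-1}$. This matrix is similar to the symmetric matrix $\Sigma^{-1/2}DF\,\Sigma^{-1/2}$, so it is diagonalizable over $\mathbb R$.

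**Lemma 9 (Orthogonality for every quadric).** *For a spanning memory, $QJ(q)$ is symmetric for all $u\in\mathcal C$, $q\in\mathbb R^d$, and $Q\in\mathcal Q$. Hence different eigenspaces of $J(q)$ are $Q$-orthogonal.*

*Proof.* Replace the weights by the softmax probabilities at $q$. This moves $q$ to $0$ and makes $Z(0)=1$. Translate keys and values so that $\mu(0)=F(0)=0$. These operations preserve $\mathcal Q$ and the matrix $J$ in question. Write $W=DF(0)$ and $\Sigma=\Sigma(0)$. By (2),

$$R_{xy}(q)=(x^\top\Sigma q)(y^\top Wq)-(y^\top\Sigma q)(x^\top Wq)+O(\|q\|^3).$$

Write $R_{xy}=\sum_kr_ke^{k^\top q}$. Its value and gradient vanish at $0$, so $\sum_kr_k=0$ and $\sum_kr_kk=0$. By the definition of $\mathcal Q$,

$$0=\sum_kr_k\,k^\top Qk=\operatorname{tr}\big(Q\nabla^2R_{xy}(0)\big)=2\big(x^\top\Sigma QWy-y^\top\Sigma QWx\big).$$

Thus $\Sigma QW$ is symmetric, and so is $QJ=\Sigma^{-1}(\Sigma QW)\Sigma^{-1}$. □

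Splitting forms by means of matrices that are self-adjoint for all of them is the idea behind the center of Harrison (1975). Here the space $\mathcal Q$ depends on neither $u$ nor $q$, which lets us compare Jacobians at different queries.

### 5.2 PROOF OF RIGIDITY

*Proof of Theorem 8.* By (11), $\operatorname{codim}\mathcal Q<d^2/4$.

**A dominant eigenvalue.** Let the eigenspaces of $J(q)$ have dimensions $d_i$. By Lemma 9, all forms in $\mathcal Q$ are block diagonal in an eigenbasis. Hence

$$\operatorname{codim}\mathcal Q\ge\sum_{i<j}d_id_j\ge\tfrac12d\,(d-\max_id_i).$$

So one eigenvalue $\lambda(q)$ has multiplicity greater than $d/2$. Let $V$ be its eigenspace, and let $E=\operatorname{range}(J-\lambda I)$ be the sum of the other eigenspaces. Define $T$ as the sum of the spaces $E$ over all $u\in\mathcal C$ and $q\in\mathbb R^d$.

**The dimension of $T$.** Choose a pair $(V_*,E_*)$ for which $t=\dim E_*$ is largest. Put $\delta=d-2t>0$ and $r=\lceil\delta/2\rceil$. Suppose that $\dim T\ge d/2$, so that $\dim T\ge t+r$. Then there are vectors $v_1,\dots,v_r$, independent modulo $E_*$, each lying in one of the spaces $E$.

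If $v_i\in E$, then $Qv_i$ is orthogonal to the corresponding $V$ for every $Q\in\mathcal Q$. Therefore

$$\dim\{Qv_i:Q\in\mathcal Q\}\le t. \tag{12}$$

Project the $v_i$ onto $V_*$ along $E_*$, and extend the projections to a basis $v_1',\dots,v_{d-t}'$ of $V_*$. Append a basis of $E_*$. In this basis, the $t(d-t)$ entries of $Q$ pairing $V_*$ with $E_*$ vanish.

For each $i\le r$, consider the $d-t-i+1$ entries

$$v_j'^\top Qv_i'=v_j'^\top Qv_i\qquad(i\le j\le d-t).$$

By (12), they range over a space of dimension at most $t$. All these groups of upper-triangular entries are disjoint. Since $r\ge\delta/2$ and $\delta-r+1\ge\delta/2$,

$$\operatorname{codim}\mathcal Q\ge t(d-t)+\sum_{i=1}^r(\delta-i+1)\ge t(d-t)+\frac{\delta^2}4=\frac{d^2}4 .$$

This contradiction proves $\tau=\dim T<d/2$. In particular $\dim T^\perp\ge2$.

**The dominant eigenvalue is constant.** Fix $u\in\mathcal C$. For nonzero $x\in T^\perp$ we have $x^\top J=\lambda x^\top$, that is,

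$$\nabla(x^\top F)=\lambda\,\nabla(x^\top\mu)=\lambda\,\Sigma x .$$

Thus $\lambda=x^\top DF\,x/x^\top\Sigma x$ is smooth. Equality of mixed partial derivatives shows that $\nabla\lambda$ is parallel to $\Sigma x$. Two independent choices of $x$ give $\nabla\lambda=0$. Let $\alpha$ be the constant value of $\lambda$. Then $x^\top(F-\alpha\mu)$ is constant for every $x\in T^\perp$. So $x^\top(u_k-\alpha k)$ does not depend on $k$, which proves (9).

**Counting keys.** If $\tau=0$, then $m=1$, and (10) follows from $n\ge d+1$. Assume $\tau\ge1$, and let $\mathcal C_T$ consist of the conservative values that lie in $T$. By (9), each element of $\mathcal C$ is uniquely of the form $\alpha k+b+u'_k$ with $b\in T^\perp$ and $u'\in\mathcal C_T$. Hence $\mathcal C_T$ has dimension $m-1$ modulo its constants. Subtracting $\alpha k+b$ replaces $J$ by $J-\alpha I$, so $T$ is spanned by the ranges of $DF(q)$ for values in $\mathcal C_T$. In particular $m\ge2$.

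Partition $\mathcal K$ into classes $B$ modulo $T$. There are at least $d-\tau+1$ classes, because the memory is spanning. Let $Z^B$ and $G^B$ be the corresponding parts of (1), and pick $k_B\in B$.

For values in $\mathcal C_T$, the map $F$ is $T$-valued. By symmetry of $DF$ it is invariant under translations in $T^\perp$. Evaluating $G-ZF=0$ at $q+x$ gives

$$\sum_Be^{k_B^\top x}\big(G^B(q)-Z^B(q)F(q)\big)=0\qquad(x\in T^\perp).$$

These exponentials in $x$ are distinct, so $F=G^B/Z^B$ for every class $B$.

Each class therefore represents all of these maps by itself, and $m(B)\ge m-1$. By Lemma 1, the differences of its keys span $T$. Theorem 2 in dimension $\tau$ and Lemma 3(1) give $|B|\ge M_\tau(m)-\tau\ge m+\tau-1$. Hence

$$n\ge(d-\tau+1)(m+\tau-1)=dm+(\tau-1)\big(d-(m+\tau-1)\big). \tag{13}$$

Since $m\ge2$, this proves the first inequality in (10). Also $d-\tau+1>d/2+1$ and $n<(d/2+1)^2$, so (13) gives $m+\tau-1<d/2+1\le d$. The last term of (13) is therefore nonnegative, and $n\ge dm$. □

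### 5.3 PRODUCTS ATTAIN BOTH INEQUALITIES

Define the *untied rank* of $u$ as $\min_{\alpha,b}\dim\operatorname{span}\{u_k-\alpha k-b:k\in\mathcal K\}$.

**Corollary 10 (Exact extremal values).** *Let $d\ge2$.*

1. *If $d+1\le n<(d+2)^2/4$, then $m_*(n,d)=\lfloor n/d\rfloor$.*
2. *For an integer $1\le\rho\le d/2$, the least number of keys in a spanning memory with conservative values of untied rank at least $\rho$ is $(\rho+1)(d-\rho+1)$.*

*Both extremes are attained with all weights equal to one.*

*Proof.* (1) The upper bound is (10). Put $p=\lfloor n/d\rfloor$. If $p=1$, use tied values on $\Delta_d$. Otherwise take the prism $\{1,\dots,p\}\times\Delta_{d-1}$ with unit weights and values

$$u_{(y,z)}=(f(y),\ \alpha z+b),$$

where $f$ is any real function on $\{1,\dots,p\}$. The softmax distribution factorizes. The first coordinate of $F$ depends only on $q_1$, and the other coordinates form a scaled and translated tied map of $(q_2,\dots,q_d)$. So $F$ is a gradient. This family has dimension $p+d$.

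(2) Suppose that such values exist with $n<(\rho+1)(d-\rho+1)$. This product is at most $(d+2)^2/4$, so Theorem 8 applies and gives $\rho\le\tau<d/2$. That contradicts (10), because $(\tau+1)(d-\tau+1)$ increases on $[0,d/2]$.

For equality take $\Delta_\rho\times\Delta_{d-\rho}$ with unit weights and $u_{(y,z)}=(y,0)$. The map is the gradient of $\log(1+\sum_{i\le\rho}e^{q_i})$. For every $\alpha$, the vectors $((1-\alpha)y,-\alpha z)$ have affine span of dimension at least $\rho$. □

The case $\rho=1$ says that a spanning memory with fewer than $2d$ keys forces tying, whatever its pair-sum collisions.

The range of Theorem 8 cannot be enlarged by more than a factor $2+o(1)$. The multinomial memory of order two has $n=\binom{d+2}{2}$ and $m=d+1$, which exceeds $n/d$ for $d\ge3$. On this memory, the values $u_{e_i}=e_i$, with all other values zero, give $F=\nabla(-2/Y)$ and have untied rank $d$.

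## 6 CONVEX POTENTIALS AND CONDITIONING

Energy descent by the concave–convex procedure requires a convex potential (Yuille and Rangarajan, 2003). This requirement costs no dimensions.

**Proposition 11 (The convex cone is full-dimensional).** *For every spanning memory, all values in some neighborhood of $u_k=k$ within $\mathcal C$ have convex potentials.*

*Proof.* Let $u\in\mathcal C$. For each affinely independent set $I$ of $d+1$ keys, let $L_I$ be the linear part of the affine map interpolating $u$ on $I$. The matrix $J(q)$ is the slope of the affine least-squares regression of $u_k$ on $k$, weighted by the softmax probabilities at $q$.

For a system with full column rank and positive weights, the least-squares solution is a convex combination of the solutions of the nonsingular square subsystems. The coefficients do not depend on the right-hand side (Ben-Tal and Teboulle, 1990). Thus $\|J(q)\|_2\le\max_I\|L_I\|_2$ for every $q$.

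For all sufficiently small $u$, the eigenvalues of $J(q)$ therefore lie in $[-1,1]$ for every $q$. Then $\Sigma+DF\succeq0$, and this matrix is the Hessian of the potential for the values $k+u_k$. □

The number $m$ also measures the size of the conditioning failure found by Anonymous (2026). For a key matrix $K$ and fixed queries, let $A(K)$ be the linear map from value matrices to the skew parts of the Jacobians at those queries.

**Corollary 12 (Number of collapsing directions).** *Let $K_0$ have $n$ distinct rows affinely spanning $\mathbb R^d$, $d\ge2$. Choose queries for which $\ker A(K_0)$ is its conservative space, of dimension $d+m$. Let $K\to K_0$ through matrices with distinct pair sums. On the orthogonal complement of the conservative space of $K$, exactly $m-1$ singular values of $A(K)$ tend to zero, and the others stay bounded away from zero.*

*Proof.* Count $nd$ singular values, including zeros. They depend continuously on $K$, and exactly $d+m$ vanish at $K_0$. For $K$ near $K_0$ with distinct pair sums, the conservative space has dimension $d+1$ (Anonymous, 2026, Corollary 2). It lies in $\ker A(K)$, so passing to its complement removes $d+1$ zeros. □

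The perturbed square of Anonymous (2026) loses one direction in this way. A perturbed prism with $n=pd$ keys loses at least $n/d-1$. For $n<(d+2)^2/4$, no $K_0$ as in the corollary loses more.

## 7 DISCUSSION AND CONCLUSION

Table 1 collects the extremal values. Special geometry can make the conservative space much larger than in the generic and binary Cartesian cases. With polynomially many keys, however, only $O(n/d)$ of the $nd$ value parameters are recovered beyond translations.

Table 1: The largest conservative dimension is $d+m_*(n,d)$, over spanning memories with at most $n$ distinct keys and $d\ge2$.

| Range | $m_*(n,d)$ | Construction | Repeated keys used |
|---|---|---|---|
| $d+1\le n<(d+2)^2/4$ | $\lfloor n/d\rfloor$ | Simplex or prism | No |
| $n=\binom{\ell+d}{d}$ | $\binom{\ell+d-1}{d}$ | Multinomial | For $\ell\ge2$ |
| $d^\ell\ll n\ll d^{\ell+1}$, $\ell$ fixed | $(\ell+o(1))\,n/d$ | Multinomial times binomial | Yes |
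| $d$ fixed, $n\to\infty$ | $n-\Theta(n^{1-1/d})$ | Multinomial | Yes |

Two questions remain open. We have not found $m_*(n,d)$ exactly for every $n$. We also do not know the maximum for $n\ge(d+2)^2/4$ when all weights must equal one. In the range of Corollary 7, prisms and Theorem 2 determine that maximum within a factor $\ell+o(1)$. It is not always $\lfloor n/d\rfloor$, since the three-dimensional cube has $n=8$ and $m=3$.

## A PROOF OF THE SHADOW ESTIMATES

For a set $L$ of monomials of one degree in $x_0,\dots,x_d$, its *shadow* is $\partial L=\bigcup_ix_iL$. A *lex segment* consists of the first monomials of that degree in lexicographic order, with $x_0>\dots>x_d$. We use Macaulay's theorem in the following form (Macaulay, 1927; Herzog and Hibi, 2011, Chapter 6):

*Among sets of $p$ monomials of a given degree, the lex segment has the smallest shadow, and this shadow is again a lex segment.*

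After translation and homogenization, a finite $S\subset\mathbb Z^d$ becomes a set of monomials of one degree, and $S+\Delta_d$ becomes its shadow. Multiplication by $x_0$ takes lex segments to lex segments and preserves the size of the shadow. Thus $M_d(p)=|\partial L|$ for a lex segment $L$ of size $p$ in any degree.

**Part 1.** Let $v$ be the last monomial of a nonempty lex segment. Removing $v$ removes $x_dv$ from the shadow, so $M_d$ is strictly increasing.

In degree $\ell$, the lex segment of size $\binom{\ell+d-1}{d}+1$ consists of all multiples of $x_0$ together with $x_1^\ell$. Its shadow consists of the $\binom{\ell+d}{d}$ multiples of $x_0$ of degree $\ell+1$ and the $d$ monomials $x_1^\ell x_i$ with $i\ge1$.

**Part 2.** For large $t$, let $L$ be the lex segment of size $b$ and degree $t$. If $v\in L$ is divisible by $x_d$, then $x_iv/x_d\in L$ for every $i$. Hence the multiples of $x_d$ in $\partial L$ are exactly $x_dL$. The remaining members of $\partial L$ form a lex segment $X$ in $x_0,\dots,x_{d-1}$, of size $M_d(b)-b$.

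Let $L_0$ be the lex segment of size $a$ and degree $t+1$ in $x_0,\dots,x_{d-1}$. It exists for large $t$ because $d\ge2$. The set $L_0\cup x_dL$ has $a+b$ members. Its shadow consists of $M_{d-1}(a)$ monomials free of $x_d$, together with $x_d(L_0\cup\partial L)$. Since $L_0$ and $X$ are nested,

$$|L_0\cup\partial L|=b+\max\{a,\ M_d(b)-b\}=\max\{a+b,\ M_d(b)\}.$$

**Part 3.** By the hypothesis on $p$, each member of the lex segment $L$ of size $p$ and degree $\ell$ is divisible by one of $x_0,\dots,x_j$. Write $L=\bigsqcup_{i\le j}x_iL_i$, where $L_i$ consists of monomials of degree $\ell-1$ in $x_i,\dots,x_d$. Let $\partial_iL_i$ be its shadow in those variables. The sets $x_i\,\partial_iL_i$ are disjoint subsets of $\partial L$.

For $v\in L_i$ and $i\le c\le d$, give the pair $(v,x_c)$ a weight equal to the exponent of $x_c$ in $vx_c$. The weights for a fixed $v$ sum to $\ell+d-i$. The weights for a fixed product $vx_c$ sum to at most $\ell$. Therefore

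$$\ell\,|\partial_iL_i|\ge(\ell+d-i)\,|L_i|\ge(\ell+d-j)\,|L_i|.$$

Summing over $i$ completes the proof of Lemma 3. □
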